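# Learning Hemimetrics Is Only √n Times Harder than Verifying Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning a hemimetric on $n$ items from threshold queries. A *certificate* is a set of answers that, together with the triangle inequality, determines every distance to the required accuracy. Any always-correct learner must collect one, even if it is tailored to the instance. We give one algorithm that learns every quantized hemimetric exactly with $\widetilde O(\sqrt n\,C)$ queries, where $C$ is the size of its smallest certificate. For real distances and any fixed $\delta>0$, the algorithm reaches accuracy $O(\epsilon)$ with $\widetilde O(n^{1/2+\delta}C)$ queries whenever $C$ answers certify accuracy $\epsilon$. We also prove a lower bound of $\Omega(\min\{\sqrt n\,C,n^2\})$ for every $C\ge 8n$. The optimal competitive ratio therefore has exponent $1/2$, and $n^{3/2}$ is the certificate size at which subquadratic learning ceases to be guaranteed. Some loss of accuracy is necessary for real distances: without it, the ratio is $\widetilde\Omega(n^{2/3})$.

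## 1 Introduction

Singla, Tschiatschek and Krause (2016) model a user's cost of switching between items as a hemimetric, which is learnt by making offers that the user accepts or rejects. Their algorithm LearnHM propagates the answers through the triangle inequality. It needs only $\widetilde O(nK)$ queries when the distances are quantized and the items form $K$ clusters of diameter zero. Clustering, however, is only one of many ways in which the triangle inequality can make queries redundant. We ask the general question: *whenever a few answers determine all distances, can a learner that knows nothing about the instance manage with few queries?*

**Certificates as the benchmark.** We compare the learner, on each instance, with the smallest set of answers that determines that instance. Querying every pair comes within a factor $\widetilde O(n)$ of this benchmark. LearnHM can lose essentially the same factor (Section 3.2). To our knowledge, no ratio $n^{1-\Omega(1)}$ was known, even for partial orders.

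**The difficulty.** An instance with a small certificate has a short description, so a random sample suffices to predict most of its distances. This does not locate the remaining errors. It also does not reveal which queries would prove the correct predictions, since the certificate may consist mostly of mispredicted pairs.

### 1.1 Our Approach and Main Contributions

**A guarantee for every instance.** Our algorithm CertLearn has competitive ratio $\widetilde O(\sqrt n)$ for exact learning. For real distances it has ratio $\widetilde O(n^{1/2+\delta})$, with a constant-factor loss in accuracy (Theorem 1). It forces the prediction errors to be evenly spread, and then routes the proofs of most distances around them.

**Matching lower bounds.** The factor $\sqrt n$ is necessary for all certificate sizes from order $n$ to order $n^{3/2}$. This holds even if the learner may fail with constant probability and need only be accurate to within less than half the range (Theorem 2).

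**The price of equal accuracy.** A learner that must match the accuracy of the certificate can be forced to lose a factor $\widetilde\Omega(n^{2/3})$ (Theorem 3).

These results concern the number of queries. CertLearn enumerates a version space and takes exponential time.

## 2 Problem Statement

**Hemimetrics.** An $r$-bounded hemimetric on $[n]$, $n\ge2$, is a matrix with $D_{ii}=0$, $0\le D_{ij}\le r$ and $D_{ij}\le D_{ik}+D_{kj}$. In the *real model* the entries are arbitrary reals. In the *quantized model*, $r$ and all entries are known to be integers. The unknown instance is $D^*$.

**Queries.** A query $(i,j,c)$ reveals whether $D^*_{ij}\le c$.

**Certificates.** A set of answered queries is an *$\epsilon$-certificate* if, for each $(i,j)$, the entries $D_{ij}$ of all hemimetrics consistent with the answers lie in an interval of length $\epsilon$. Let $C_\epsilon(D^*)$ be the smallest size of an $\epsilon$-certificate for $D^*$. We take $0\le\epsilon<r$, with $\epsilon>0$ in the real model.

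**Objective.** An algorithm that always has error at most $\epsilon/2$ in every entry can stop only when it holds an $\epsilon$-certificate. It therefore makes at least $C_\epsilon(D^*)$ queries on $D^*$. We want to approach this bound on all instances with one algorithm. The notation $\widetilde O$ hides powers of $\log(nr)$ in the quantized model and of $\log(nr/\epsilon)$ in the real model.

## 3 Warmup: Overview of our Approach

### 3.1 Turning Lower Bounds into Upper Bounds

Let $V=\{i_0,i_1:i\in[n]\}$ and $m=|V|=2n$. The *lift* of $D$ is the matrix $\bar D$ on $V$ given by
$$\bar D(j_0,i_0)=\bar D(j_1,i_1)=D_{ij},\qquad \bar D(i_0,j_1)=r-D_{ij},\qquad \bar D(i_1,j_0)=r .$$
An item pair $(i,j)$ with $i\neq j$ thus has three *copies*: two direct copies and one crossing copy.

For a set $S$ of item pairs, let $d_S$ be the shortest-path distance in the graph $S$ with lengths $D$. Put
$$U_{ij}=\min\{r,d_S(i,j)\},\qquad L_{ij}=\max\Big\{0,\ \max_{(a,b)\in S}\big(D_{ab}-d_S(a,i)-d_S(j,b)\big)\Big\}.$$
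The *gap* of $S$ is $\max_{i\ne j}(U_{ij}-L_{ij})$. The copies of the pairs in $S$ form a graph on $V$ with lengths $\bar D$. Its shortest-path distance, truncated at $r$, is the *envelope* of $S$.

**Lemma 1.** *The lift is an $r$-bounded hemimetric. The envelope of $S$ is the entrywise maximum of the lifts of all hemimetrics that agree with $D$ on $S$. It equals $U_{ij}$ on the direct copies of $(i,j)$ and $r-L_{ij}$ on the crossing copy.*

This restates the tight bounds of Singla et al. in a form where both kinds of bound are proved by paths; see Appendix A. It follows that the pairs occurring in an $\epsilon$-certificate have gap at most $\epsilon$. A set that misses an item has gap $r$, so $C_\epsilon\ge n/2$.

### 3.2 Limits of Inserting Items One by One

Let the items be the $n=2^d$ subsets of $[d]$, with $D_{XY}=0$ if $X\subseteq Y$ and $D_{XY}=r$ otherwise. The pairs $(X,X\cup\{i\})$ and $(\{i\},[d]\setminus\{i\})$ give a certificate of size $O(n\log n)$.

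Suppose the sets of size $\lfloor d/2\rfloor$ are listed first. LearnHM learns all distances among them before it touches any other item. These distances all equal $r$, so by Lemma 1 none follows from the others. It therefore makes $\Omega(n^2/\log n)$ queries.

### 3.3 Competing with the Certificate: CertLearn

We describe the algorithm in the quantized model, for any integer $\epsilon\ge0$. The real model reduces to this one by rounding. Through Section 5 and in Appendices B and C, $D$ denotes the lift of $D^*$ and "pair" means an element of $V^2$.

**Probes.** To *probe* a pair is to find its value by binary search, using $\lceil\log_2(r+1)\rceil$ queries. This probes all three copies. Pairs that are not copies have fixed values and count as probed. A pair is *known to within $\alpha$* if the probes so far confine its value to an interval of length $\alpha$.

**Parameters.** Fix an integer $p$ with $1\le p\le\lceil\log_2m\rceil$. For a guess $s\ge m$, set
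$$g=m^{1/p},\qquad \tau=\frac1{100\sqrt{gm}},\qquad B=\frac s\tau,\qquad \ell=\log_2(mr).$$

**Hypotheses.** A *hypothesis* $H$ is the envelope of a set of at most $s/3$ item pairs with gap at most $\epsilon$, with lengths taken from some quantized hemimetric. It comes with its graph, which has at most $s$ *edges*. The length of an edge $e$ is $H_e$. There are $2^{O(s\ell)}$ hypotheses. If $s\ge3C_\epsilon(D^*)$, then one of them, $H^*$, satisfies
$$D\le H^*\le D+\epsilon .$$
We delete $H$ as soon as the probes exclude every value in $[H_e-\epsilon,H_e]$ for some pair $e$. This rule never deletes $H^*$. It ensures that $D_e\le H_e\le D_e+\epsilon$ on probed pairs.

> **Algorithm 1: CertLearn.** For $s=m,2m,4m,\dots$:
> 1. Start with all hypotheses and $\theta=8\epsilon$.
> 2. Let $G$ be the set of pairs not known to within $\theta/8$.
> 3. If $|G|>B$, run a *phase*, consisting of Prepare followed by Route. Multiply $\theta$ by $360p$ and return to step 2.
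> 4. Probe $G$. Stop if every pair is known to within $(360p)^p\epsilon$.
>
> Abandon a guess if no hypothesis remains, if it needs more than $p$ phases, or if a phase exceeds its budget of $\widetilde O(B)$ probes (counted with repetitions).

Sections 4 and 5 analyze one phase, assuming that $H^*$ is present. The set $G$ is fixed during the phase, and $N=|G|>B$. Every surviving hypothesis satisfies
$$|H_e-D_e|\le\theta/4\quad\text{if $e$ is probed or $e\notin G$.}\tag{1}$$
"With high probability" (w.h.p.) means with failure probability at most $(mr)^{-c}$, for a constant $c$ as large as we wish. For exact learning, $\theta=0$ throughout.

## 4 Prepare: Spreading the Errors

The proofs for this section are in Appendix B.

### 4.1 Two Sampling Steps

Call two hypotheses *far* at $e$ if they differ there by more than $\theta$.

**Lemma 2.** *Let $\mathcal F$ be a family of $2^{O(\ell)}$ sets of pairs, and put $b_F=\tau(|F|+N/s)$. With $\widetilde O(B)$ probes we can, w.h.p., delete hypotheses other than $H^*$ so that any two survivors are far on at most $b_F$ pairs of each $F\in\mathcal F$.*

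For a set $A\subseteq V$ of *landmarks* whose rows and columns have been probed, define
$$U^A_{xy}=\min\Big\{r,\ \min_{a\in A}(D_{xa}+D_{ay})\Big\},\qquad \operatorname{load}_H(z)=\big|\{(x,y)\in G: H_{xz}+H_{zy}<U^A_{xy}\}\big| .$$

**Lemma 3.** *With $\widetilde O(B)$ probes we can, w.h.p., choose $A$ and delete hypotheses other than $H^*$ so that $\operatorname{load}_H(z)\le\tau mN/s$ for every survivor $H$ and every $z$.*

> **Algorithm 2: Prepare.**
> 1. Apply Lemma 2 to the rows of $V^2$, its columns, and $G$. Fix a survivor $H^0$.
> 2. Apply Lemma 3.
> 3. For $z',y\in V$ and $\beta\in\{0,\dots,r\}$, let
> $$X(z',y,\beta)=\{x:(x,y)\in G,\ H^0_{xz'}+\beta+\theta<U^A_{xy}\}.$$
> Apply Lemma 2 to all the sets $X(z',y,\beta)\times\{z\}$ with $z\in V$.

Later deletions preserve all of these guarantees.

### 4.2 The Median Prediction

Give each survivor the weight $2^{-j}$, where $j$ is the number of its edges that have been probed. Let $\mu$ be the resulting probability distribution, and let $M_e$ be a median of $H_e$ under $\mu$. The state is *stable* if both of the following hold:

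- **(S1)** For every pair $e$, $\mu(|H_e-M_e|>\theta)\le\tau$.
- **(S2)** For every unprobed pair $e$, $\mu(e\text{ is an edge of }H)\le\tau$.

In a stable state, some hypothesis is within $\theta$ of $M$ on any three given pairs. Hence
$$M_{ac}\le M_{ab}+M_{bc}+3\theta.\tag{2}$$

Let $E(H)=\{e:H_e<M_e-\theta\}$. Call $(x,y)\in G$ *tangled in $H$* if $H$ has an edge $(z,z')$ with
$$(x,z)\in E(H),\qquad (z',y)\in E(H),\qquad H_{xz'}+H_{z'y}+2\theta<U^A_{xy}.$$
Such an edge is unexpectedly close to both ends of the pair. This is the configuration that we cannot route around, and Prepare makes it rare.

**Lemma 4.** *After Prepare, at most $34\tau^2mN$ pairs are tangled in any survivor.*

The factor $\tau^2m$ in this bound is the source of the ratio $\sqrt n$.

## 5 Route: Proposing Queries

We assume that Prepare has run and the state is stable. The proofs are in Appendix C.

### 5.1 Good Pairs

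Put $J=6p+12$ and
$$I_t(u,v)=\{z: M_{uz}+M_{zv}\le M_{uv}+t\theta\}.$$
A pair $(x,y)\in G$ is *open* if $M_{xy}+(J+2)\theta<U^A_{xy}$. An open pair is *good* if $|I_J(x,y)|\le1/(100\tau)$ and it is tangled with $\mu$-probability at most $1/20$.

**Lemma 5.** *At most $N/(10g)$ open pairs fail to be good.*

Call $(u,v)$ *admissible* if some good pair $(x,y)$ satisfies
$$M_{xu}+M_{uv}+M_{vy}\le M_{xy}+(J-9)\theta.\tag{3}$$
Let $P(H)$ consist of the diagonal pairs, together with all $(a,c)$ such that, for some $b$, one of $(a,b),(b,c)$ is an edge of $H$ and the other lies in $E(H)$. Let $d$ be the shortest-path distance in the graph of probed pairs, with lengths $D$.

**Lemma 6.** *Let $(u,v)$ be admissible. With probability at least $0.9$ over $H\sim\mu$, there are $h,z\in I_3(u,v)$ with $(u,h)\in P(H)$ and*
$$M_{uh}+d(h,z)+M_{zv}\le M_{uv}+3\theta\tag{4}$$
*such that either (i) $(z,v)\in P(H)$, or (ii) $H$ has an unprobed edge from $z$ to a point of $I_3(u,v)$.*

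*The mirror statement also holds. There $(z,v)\in P(H)$, and either $(u,h)\in P(H)$ or $H$ has an unprobed edge from a point of $I_3(u,v)$ to $h$.*

### 5.2 A Small Set of Queries for All Good Pairs

For a set $T$ of pairs, a *$T$-route* from $u$ to $v$ is a walk with two kinds of step. A probed step $e$ is charged $D_e$, and a $T$-step $e\in T$ is charged $M_e$. The *excess* of the route is its total charge minus $M_{uv}$.

**Lemma 7.** *There is a set $T$ of $\widetilde O(B)$ pairs such that every good pair has a $T$-route with at most six $T$-steps and excess at most $(6p+15)\theta$.*

The set and the routes can be found by exhaustive search, without any query.

> **Algorithm 3: Route.**
> 1. While some pair violates (S1) or (S2), probe it and update $\mu$ and $M$.
> 2. Compute $T$ and the routes of Lemma 7. Keep this $M$ for steps 3 and 4.
> 3. Draw $O(g\ell)$ good pairs uniformly, if there are any, and probe the $T$-steps of their routes. If one of these steps has $D_e>M_e$, return to step 1.
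> 4. Probe $T$.

**Proposition 8.** *W.h.p. a phase uses $\widetilde O(B)$ probes, keeps $H^*$, and leaves at most $N/g$ pairs that are not known to within $45p\theta$.*

## 6 Performance Analysis

### 6.1 Sample Complexity

**Theorem 1.** *For every instance $D^*$ the following hold.*

*(a) In the quantized model, CertLearn with $\epsilon=0$ and $p=\lceil\log_22n\rceil$ always determines $D^*$ exactly. Its expected number of queries is $\widetilde O\big(\sqrt n\;C_0(D^*)\big)$.*

*(b) In the real model, for each integer $1\le p\le\lceil\log_22n\rceil$, CertLearn applied to a rounding of $D^*$ always ends with a $3(360p)^p\epsilon$-certificate. Its expected number of queries is $\widetilde O\big(n^{1/2+1/(2p)}\,C_\epsilon(D^*)\big)$.*

The proof is in Appendix D. In part (b), the matrix of upper bounds is a hemimetric within the certified accuracy of $D^*$ and serves as the output.

### 6.2 Lower Bounds

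The next two theorems are proved in Appendix E.

**Theorem 2.** *For $n\ge324$ and $C\ge8n$ there is a family of $\{0,r\}$-valued hemimetrics with the following two properties. Every member has $C_\epsilon\le C$, in both models and for every permitted $\epsilon$. Any algorithm that attains error less than $r/2$ with probability at least $2/3$ on each member makes $\Omega(\min\{\sqrt n\,C,\ n^2\})$ queries in expectation on some member.*

**Corollary.** *For $C\ge8n$, the query complexity of exactly learning the quantized hemimetrics with $C_0\le C$ is $\widetilde\Theta(\min\{\sqrt n\,C,n^2\})$. The optimal competitive ratio for exact learning is $\widetilde\Theta(\sqrt n)$.*

The accuracy factor in Theorem 1(b) cannot be replaced by $1$.

**Theorem 3.** *In the real model, let $\epsilon=6.5$ and $r\ge7$. For infinitely many $n$ there is a family of instances with $C_\epsilon=O(n\log n)$ such that any algorithm that always ends with an $\epsilon$-certificate makes $\Omega(n^{5/3})$ queries in expectation on some member.*

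## 7 Related Work

### 7.1 Exploiting the Triangle Inequality

The closest work is that of Singla et al. (2016), who introduced the model, computed its tight lower and upper bounds, and analyzed clustered instances. Hirnschall et al. (2018) use the same structure in online learning. Kerber and Nigmetov (2019) and Augustine et al. (2021) propagate triangle bounds to save distance evaluations in spanner and proximity problems. Bounds for special classes can be better than ours on those classes, and one can run the algorithms side by side.

### 7.2 Learning versus Verifying

**Partial orders.** The quantized hemimetrics with $r=1$ are the preorders. Heitzig (2002) observed that learning a partial order requires comparing all of its covering pairs and all of its critical ("anti-covering") pairs. These comparisons also form a certificate, so Theorem 1 comes within a factor $\widetilde O(\sqrt n)$ of his bound on every order. Daskalakis et al. (2011) obtain $O(n(w+\log n))$ queries for orders of width $w$. For the example of Section 3.2 their bound is nearly quadratic, whereas ours is $\widetilde O(n^{3/2})$.

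**Graphs.** Erlebach et al. (2006) give an $O(\sqrt{n\log n})$-competitive algorithm for discovering an unweighted undirected graph, where one query returns all distances from a vertex. That problem is different from ours: exact learning of a hemimetric must touch every item, and the question is which entries to read. Kannan, Mathieu and Zhou (2018) and Buraczewski and Gawrychowski (2026) use pair queries under the promise of an unweighted graph of bounded degree.

### 7.3 Techniques

Lemma 2 adapts the personalized algorithm of Blum et al. (2017), combined with the Occam bound of Blumer et al. (1987). Lemma 3 adapts the center selection of Thorup and Zwick (2001), in the sampled form of Kannan et al. (2018). The weight argument is a variant of the halving algorithm (Littlestone, 1988).

Treating pairs according to the number of points on their short paths is familiar from directed spanners (Dinitz and Krauthgamer, 2011). Lemma 7 uses ball growing (Awerbuch, 1985) and least elements in a random order (Cohen, 1997). The main new steps are the bound on tangled pairs and the construction of routes for the other pairs.

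## 8 Conclusions

Not knowing the structure of a hemimetric costs a factor $\widetilde\Theta(\sqrt n)$ in the worst case for exact learning. The same exponent governs learning real distances up to a constant factor in accuracy.

Three questions remain open. We do not know whether these bounds can be attained in polynomial time. We do not know whether a fixed accuracy factor allows ratio $\widetilde O(\sqrt n)$ for real distances. Finally, we do not know whether the exponent $2/3$ in Theorem 3 is optimal.

## A Proof of Lemma 1

A two-step walk that passes from side $1$ to side $0$ has length at least $r$. Walks within one side obey the triangle inequality of $D$. For the walks $i_0\to a_0\to j_1$ and $i_0\to b_1\to j_1$, the required inequalities are
$$r-D_{ij}\le D_{ai}+(r-D_{aj}),\qquad r-D_{ij}\le(r-D_{ib})+D_{jb}.$$
Both are triangle inequalities of $D$. So every lift is an $r$-bounded hemimetric, and the lift of any hemimetric agreeing with $D$ on $S$ lies below the envelope.

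A path from $i_0$ to $j_1$ uses exactly one crossing copy, and a path within a side uses none. This gives the stated values of the envelope.

It remains to attain these values. The matrix $U$ is a hemimetric that agrees with $D$ on $S$, so the direct values are attained. For a crossing value, add to $S$ an arc $i\to j$ of length $L_{ij}$. By the definition of $L_{ij}$, no path through this arc is shorter than an arc of $S$ with the same ends. The new truncated path distance therefore agrees with $D$ on $S$, and its $(i,j)$ entry is at most $L_{ij}$. On pairs that are not copies, every lift and the envelope equal $0$ on the diagonal and $r$ off it. ∎

## B Analysis of Prepare

**Proof of Lemma 2.** Say that $H$ *errs* at $e$ if $|H_e-D_e|>\theta/4$, and let $\operatorname{err}_F(H)$ count its errors in $F$. Initially all nonempty sets of $\mathcal F$ are active. Each round has two parts.

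First, probe $O(B\ell)$ independent pairs, each obtained by choosing a uniform active set and then a uniform pair in it. Pick any survivor $H$. By (1), it errs on none of these pairs. A union bound over the $2^{O(s\ell)}$ hypotheses shows that, w.h.p., the average of $\operatorname{err}_F(H)/|F|$ over the active sets is at most $\tau/16$. So at least half of the active sets have $\operatorname{err}_F(H)\le b_F/8$.

Second, probe $t=\Theta(B\ell)$ fresh uniform pairs of $G$. All errors lie in $G$, so multiplying the number of sampled errors in $F$ by $N/t$ gives an unbiased estimate of $\operatorname{err}_F(H)$. If an active set $F$ has estimate at most $b_F/4$, deactivate it and record $H^F=H$. We have $tb_F/N\ge t\tau/s=\Theta(\ell)$. By Chernoff bounds, w.h.p. we deactivate every active set with $\operatorname{err}_F(H)\le b_F/8$ and none with $\operatorname{err}_F(H)>b_F/2$.

After $O(\ell)$ rounds no set is active. Keep the hypotheses that, for each $F$, are within $\theta/2$ of $H^F$ on all but $b_F/2$ pairs of $F$. They include $H^*$, because $\epsilon\le\theta/4$. Any two of them are far on at most $b_F$ pairs of $F$. ∎

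**Proof of Lemma 3.** Let $k=\lceil B/m\rceil$. Start with $A=\emptyset$ and active set $W=V$. In each round, add $O(k\ell)$ uniform points of $W$ to $A$, and probe their rows and columns.

For a pair $(x,y)$, order $W$ by increasing $D_{xz}+D_{zy}$. W.h.p. the sample meets the first $\lceil|W|/(8k)\rceil$ points of this order, for every pair. Then $\sum_{z\in W}\operatorname{load}_D(z)\le N|W|/(8k)$. So at least half of the points of $W$ have load at most $N/(4k)$.

Next, draw $O(k\ell)$ uniform pairs $(x,y)\in G$, and probe row $x$ and column $y$ for each. This estimates every load. Remove from $W$ the points whose estimate is at most $N/(2k)$. By Chernoff bounds, w.h.p. this removes every point of load at most $N/(4k)$ and none of load above $N/k$.

Loads can only decrease as $A$ grows. After $O(\log m)$ rounds, at a total cost of $\widetilde O(mk)=\widetilde O(B)$ probes, all loads of $D$ are at most $N/k\le\tau mN/s$. Delete every hypothesis that has a larger load. Since $H^*\ge D$, its loads are at most those of $D$, so it survives. ∎

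**Proof of Lemma 4.** We have $N/s\le m$. By step 1 of Prepare and (1), a survivor $H$ and $H^0$ are far on at most $2\tau m$ pairs of any row or column, and on at most $2\tau N$ pairs in total.

At each $e\in E(H)$, at least half of the weight lies on hypotheses that are far from $H$, because $M_e$ is a median. Averaging gives
$$|E(H)\cap F|\le2b_F\tag{5}$$
for every set $F$ used in Prepare. In particular, $E(H)$ has at most $4\tau m$ pairs in each row and each column.

Consider a pair $(x,y)$ tangled by an edge $(z,z')$.

**Case 1: $H$ and $H^0$ are far at $(x,z')$.** There are at most $2\tau N$ choices of $(x,z')$, and then at most $4\tau m$ choices of $y$. This case contributes at most $8\tau^2mN$ pairs.

**Case 2: they are not far at $(x,z')$.** Then $x$ lies in $X_y:=X(z',y,H_{z'y})$. Fix the edge and let $Y=\{y:(z',y)\in E(H)\}$, so that $|Y|\le4\tau m$. Applying (5) to the sets $X_y\times\{z\}$ shows that this edge contributes at most
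$$2\tau\sum_{y\in Y}\big(|X_y|+N/s\big).$$

If $x\in X_y$ and $H,H^0$ are not far at $(x,z')$, then $H_{xz'}+H_{z'y}<U^A_{xy}$. So $(x,y)$ is counted in $\operatorname{load}_H(z')$. For each $y$, at most $2\tau m$ other points $x$ remain. Hence
$$\sum_{y\in Y}|X_y|\le\tau mN/s+8\tau^2m^2 .$$
Summing over at most $s$ edges, this case contributes at most $10\tau^2mN+16\tau^3m^2s$ pairs.

Finally, $\tau ms\le s/\tau<N$, so the two cases total at most $34\tau^2mN$. ∎

## C Analysis of Route

**Proof of Lemma 5.** By Lemma 4, at most $680\tau^2mN$ pairs are tangled with probability above $1/20$.

Let $(x,y)$ be open and $z\in I_J(x,y)$. By (S1), with probability at least $1/2$ we have
$$H_{xz}+H_{zy}\le M_{xy}+(J+2)\theta<U^A_{xy}.$$
Therefore
$$\sum_{(x,y)\text{ open}}|I_J(x,y)|\le2\,\mathbb E_\mu\sum_z\operatorname{load}_H(z)\le 2\tau m^2N/s\le2\tau mN.$$
So at most $200\tau^2mN$ open pairs have $|I_J|>1/(100\tau)$. The two counts total $880\tau^2mN\le N/(10g)$. ∎

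**Proof of Lemma 6.** Take a good pair $(x,y)$ satisfying (3). Consider the following event:

- $(x,y)$ is not tangled in $H$;
- $H$ is within $\theta$ of $M$ on $(x,u)$, $(u,v)$ and $(v,y)$;
- $H$ is within $\theta$ of $M$ on $(u,w)$ and $(w,v)$ for all $w\in I_J(x,y)$.

Its probability is at least $1-0.05-3\tau-0.02\ge0.9$. On this event,
$$H_{xu}+H_{uv}+H_{vy}\le M_{xy}+(J-6)\theta<U^A_{xy}-2\theta.$$
In particular $H_{uv}<r$, so the graph of $H$ has a path from $u$ to $v$ of length $H_{uv}$. Every point $w$ of this path satisfies
$$H_{uw}+H_{wv}=H_{uv},\qquad H_{xw}+H_{wy}+2\theta<U^A_{xy}.\tag{6}$$

Call $w$ *left* if $M_{xw}>M_{xu}+H_{uw}+4\theta$. Call it *right* if $M_{wy}>H_{wv}+M_{vy}+4\theta$. Call it *neutral* if it is neither.

*If $w$ is left, then $(x,w),(u,w)\in E(H)$.* Indeed, $H_{xw}\le M_{xu}+\theta+H_{uw}<M_{xw}-3\theta$. Also, (2) gives $M_{uw}\ge M_{xw}-M_{xu}-3\theta>H_{uw}+\theta$.

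*If $w$ is right, then $(w,y),(w,v)\in E(H)$,* by the same argument. Since $(u,v)$ and the diagonal pairs lie outside $E(H)$, both $u$ and $v$ are neutral.

*If $w$ is neutral, then $w\in I_J(x,y)$.* Indeed,
$$M_{xw}+M_{wy}\le M_{xu}+H_{uv}+M_{vy}+8\theta\le M_{xy}+J\theta .$$
Our event then gives
$$M_{uw}\le H_{uw}+\theta,\qquad M_{wv}\le H_{wv}+\theta,\tag{7}$$
and so $w\in I_3(u,v)$.

Let $h$ be the successor of the last left point, or $u$ if no point is left. Then $(u,h)\in P(H)$. The point $h$ is neutral, because by (6) an edge from a left point to a right point would tangle $(x,y)$.

Let $h'$ be the last point of the run of neutral points that starts at $h$. Either $h'=v$ or its successor is right. In both cases $(h',v)\in P(H)$.

Walk from $h$ towards $h'$ for as long as the edges are probed, and let $z$ be the point reached. On probed pairs $D\le H$, so $d(h,z)\le H_{hz}$. By (7),
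$$M_{uh}+d(h,z)+M_{zv}\le H_{uv}+2\theta\le M_{uv}+3\theta .$$
If $z=h'$ we have (i), and otherwise we have (ii). Walking backwards from $h'$ proves the mirror statement. ∎

**Proof of Lemma 7.** Let $\omega=(10\tau)^{-1/2}$, and call $(u,v)$ *small* if $|I_3(u,v)|\le\omega$. Let $Z(u,v)$ be the set of points $z$ that satisfy (4) for some $h\in I_3(u,v)$ with $(u,h)$ small.

**Sampling hypotheses.** Let $T_1$ be the union of the sets $P(H)$ over $O(\log m)$ independent draws from $\mu$. By (5), $|P(H)|\le m+8\tau ms=O(B)$. We claim that the draws can be fixed so that every admissible pair $(u,v)$ satisfies one of the following.

- **(A)** It has a $T_1$-route with two $T_1$-steps and excess at most $3\theta$.
- **(B)** $T_1$ contains a pair $(u,h)$ that is not small, with $h\in I_3(u,v)$.
- **(C)** $|Z(u,v)|\cdot|I_3(u,v)|\ge0.3/\tau$.

By Lemma 6, one of three events has probability at least $0.3$: outcome (i), outcome (ii) with $(u,h)$ not small, or outcome (ii) with $(u,h)$ small. A draw in the first event gives (A), and a draw in the second gives (B). By a union bound, the draws can be fixed to meet every such event of probability at least $0.3$. In the third event, $H$ has an unprobed edge in $Z(u,v)\times I_3(u,v)$, so (S2) gives (C).

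If $(u,v)$ is admissible and small, outcome (ii) has probability at most $\omega^2\tau=0.1$. So we may assume that every small admissible pair satisfies (A). We also arrange the mirror alternatives, using the mirror statement of Lemma 6.

**Sampling points.** Order $V$ uniformly at random, and let $\pi(z)\in[m]$ be the position of $z$. Consider the sets $I_t(u,v)$ for integers $0\le t\le J$, the sets $Z(u,v)$, and their mirror analogues. There are $O(pm^2)$ of them. We can therefore fix the order so that each nonempty one, say $W$, satisfies
$$\pi(\min W)\le\Lambda m/|W|,\qquad\text{where }\Lambda=O(\log m).$$

Let $T_2$ contain $(u,b)$ and $(b,h)$ for every $(u,h)\in T_1$, where $b=\min I_3(u,h)$. Let
$$T_3=\{(a,b):\pi(a)\pi(b)\le10g\tau\Lambda^2m^2\}.$$
Summing a harmonic series gives $|T_3|=\widetilde O(g\tau m^2)$, and $g\tau m^2\le m/\tau\le B$. So $T=T_1\cup T_2\cup T_3$ has size $\widetilde O(B)$.

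**Building the routes.** Let $(x,y)$ be good. It is admissible, so we are done if it is small.

Otherwise, since $g^p=m$, some $t\in\{3,9,\dots,6p-3\}$ has $|I_{t+6}(x,y)|\le g\,|I_t(x,y)|$. Put $\lambda=|I_t(x,y)|>\omega$ and $a=\min I_t(x,y)$, so that $\pi(a)\le\Lambda m/\lambda$. By (2),
$$I_3(x,a)\subseteq I_{t+6}(x,y).$$
Thus $|I_3(x,a)|\le g\lambda$. Since $t+6\le J-9$, the pair $(x,h)$ is admissible for every $h\in I_3(x,a)$, including $h=a$.

We now find a route from $x$ to $a$ with at most three $T$-steps and excess at most $9\theta$. Apply the three alternatives to $(x,a)$.

- In case (A), the route is given.
- In case (B), let $b=\min I_3(x,h)$. Then $(x,b)\in T_2$. Also $\pi(b)\pi(a)\le\Lambda^2m^2/\omega^2$, so $(b,a)\in T_3$. By (2),
$$M_{xb}+M_{ba}\le M_{xb}+M_{bh}+M_{ha}+3\theta\le M_{xh}+M_{ha}+6\theta\le M_{xa}+9\theta .$$
- In case (C), $|Z(x,a)|\ge0.3/(\tau g\lambda)$. So $z=\min Z(x,a)$ has $\pi(z)\pi(a)\le g\tau\Lambda^2m^2/0.3$, and $(z,a)\in T_3$. Take $h$ as in the definition of $Z(x,a)$. The pair $(x,h)$ is small and admissible, so it has a route as in (A). Follow that route, then a shortest probed path from $h$ to $z$, then the step $(z,a)$. By (4), the excess is at most $6\theta$.

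The mirror argument gives such a route from $a$ to $y$. The concatenation has at most six $T$-steps and excess at most $(t+18)\theta\le(6p+15)\theta$. ∎

**Proof of Proposition 8.** By Lemmas 2 and 3, w.h.p. Prepare uses $\widetilde O(B)$ probes and keeps $H^*$.

**Cost of Route.** The total weight starts at $2^{O(s\ell)}$ or less and never increases. It stays at least $2^{-s}$, because $H^*$ survives.

Each probe in step 1 removes at least a fraction $\tau/2$ of the weight. For (S2) this is immediate. For (S1), more than $\tau/2$ of the weight lies more than $\theta$ to one side of $M_e$, while at least half lies at $M_e$ or on the other side. The survivors of the probe lie in an interval of length $\epsilon\le\theta$, so one of these two groups is deleted. Step 1 therefore uses $O(s\ell/\tau)$ probes in total.

A return from step 3 deletes all hypotheses with $H_e\le M_e$, which carried at least half of the weight. So there are $O(s\ell)$ returns. Step 3 thus costs $\widetilde O(sg)$ probes in total, and $sg\le B$. Step 4 costs $\widetilde O(B)$.

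**Progress.** W.h.p. step 3 is passed only if at most a fraction $1/(10g)$ of the good pairs have a $T$-step with $D_e>M_e$. For each other good pair $e$, step 4 proves
$$D_e\le M_e+(6p+15)\theta.\tag{8}$$
For the pairs of $G$ that are not open, the landmarks already prove (8). By Lemma 5, (8) is therefore proved for all but $N/(5g)$ pairs of $G$.

Suppose (8) is proved for a direct copy $e$ and the crossing copy $e'$ of an item pair. Every hypothesis has $H_e+H_{e'}\le r+\epsilon$, so (S1) gives $M_e+M_{e'}\le r+\epsilon+2\theta$. Since $D_{e'}=r-D_e$, all three copies are known to within $\epsilon+(12p+32)\theta\le45p\theta$. At most $3N/(5g)$ pairs remain. ∎

## D Proof of Theorem 1

Work first in the quantized model. Suppose that some set of at most $C$ item pairs has gap at most $\epsilon$, where $C\ge n/2$.

The first guess with $s\ge3C$ has $s\le6C$, and its hypotheses include $H^*$. By Proposition 8, w.h.p. each phase divides $|G|$ by at least $g$. After at most $p$ phases we have $|G|\le B$, because $m^2/g^p=m\le B$. At that point $\theta/8\le(360p)^p\epsilon$, so the algorithm stops.

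The budgets of successive guesses grow geometrically. The total cost up to this guess is therefore $\widetilde O(C\sqrt{gm})$. In every execution, the algorithm stops no later than the first guess with $B\ge m^2$, when it probes all of $G$ at once. So the failure event adds a negligible amount to the expected cost. Correctness never depends on chance, because the stopping test uses only the probes.

Taking $\epsilon=0$ and $p=\lceil\log_2m\rceil$, so that $g\le2$, proves (a).

For (b), we may assume $3(360p)^p\epsilon<r$, since otherwise no query is needed. Let $\gamma=r/\lceil3nr/\epsilon\rceil$ and $D'=\lceil D^*/\gamma\rceil$. This is a quantized hemimetric with range $r/\gamma$. For integer $c$, the query $D'_{ij}\le c$ is the query $D^*_{ij}\le\gamma c$.

Let $S$ be the set of pairs in a smallest $\epsilon$-certificate for $D^*$. Shortest paths have fewer than $n$ arcs, so the bounds of Lemma 1 for $D'$ satisfy $U'\le U/\gamma+n$ and $L'\ge L/\gamma-2n$. The gap of $S$ for $D'$ is an integer, and is thus at most $\epsilon'=\lfloor2\epsilon/\gamma\rfloor$.

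Run the algorithm on $D'$ with parameter $\epsilon'$. It makes $\widetilde O(n^{1/2+1/(2p)}C_\epsilon(D^*))$ queries in expectation. Any real hemimetric consistent with the answers has a consistent rounding. Hence each real distance is confined to an interval of length $\gamma(360p)^p\epsilon'+\gamma\le3(360p)^p\epsilon$. ∎

## E Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $K=\lfloor\sqrt n/3\rfloor\ge6$ and $t=\min\{K,\lfloor C/(4n)\rfloor\}\ge2$. Each item is a subset of $[t]\times[K]$. Set $D_{XY}=0$ if $X\subseteq Y$, and $D_{XY}=r$ otherwise. The fixed items are
$$a_{ij}=\{(i,j)\},\qquad c_i=\{i\}\times[K],\qquad b_{ij}=a_{ij}\cup\bigcup_{i'\ne i}c_{i'} .$$
They number at most $n/3$. Each of the other $n'\ge2n/3$ items $x$ is the graph of an arbitrary function $f_x:[t]\to[K]$.

**The certificate.** Ask the following pairs at threshold $0$:

- $(a_{ij},b_{ij})$, $(a_{ij},c_i)$, and $(c_i,b_{i'j})$ for $i'\ne i$;
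- $(a_{i,f_x(i)},x)$ and $(x,b_{i,f_x(i)})$ for all $x$ and $i$;
- both directions between each $x$ and one representative of the items with the same function.

Every inclusion between items follows from these answers by transitivity. Also ask $(a_{ij},b_{ij'})$ for all $j\ne j'$, at threshold $r-1$ in the quantized model or $r-\epsilon$ in the real model.

If $X\not\subseteq Y$, pick $(i,j)\in X\setminus Y$. An item that does not contain $c_i$ meets it in at most one element, so $Y\subseteq b_{ij'}$ for some $j'\ne j$. Since $a_{ij}\subseteq X$, the lower bound on $(a_{ij},b_{ij'})$ passes to $(X,Y)$. The number of queries is at most $3tK^2+2tn+2n\le4tn\le C$.

**The cost of learning.** Choose the functions uniformly and independently. With $R=tn'$, there are $K^R$ instances. A query whose answer depends on the instance asks either whether $f_x(i)=j$ or whether $f_x=f_{x'}$. We may assume that no query is implied by earlier answers.

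Group the items $x$ into classes joined by positive answers of the second kind. Count the combinations of a class and a coordinate whose value has not been revealed by a positive answer of the first kind. This count starts at $R$, and each positive answer lowers it. So an execution has at most $R$ positive answers.

Put $q=RK/(2e)\ge R$. For fixed coins, the decision tree has at most
$$\sum_{j\le R}\binom{\lfloor q\rfloor}{j}\le(eq/R)^R=(K/2)^R$$
leaves of depth at most $q$. Each leaf is correct for at most one instance. The probability of succeeding within $q$ queries is therefore at most $2^{-R}$.

An algorithm that succeeds with probability $2/3$ thus exceeds $q$ queries with probability at least $1/2$. Finally, $q=\Omega(tn^{3/2})=\Omega(\min\{\sqrt n\,C,n^2\})$. ∎

**Proof of Theorem 3.** Let $q$ be a large power of two. There are three kinds of item:

- a set $X$ made of $q$ blocks, each consisting of $q$ groups of $q$ items;
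- a set $Z$ of $q^3$ items;
- $2\log_2q$ markers, one for each bit position and bit value.

A marker *matches* $x\in X$ if the index of the block of $x$ has that value in that position. Thus $n=\Theta(q^3)$.

Give each group $\Gamma$ an independent uniform partner $\phi(\Gamma)\in Z$. The distance is $2$ between distinct items of $Z$, and in both directions between an item of $\Gamma$ and $\phi(\Gamma)$. It is $3$ from a marker to each item it matches. All other off-diagonal distances are $4$. These values lie in $[2,4]$, so the triangle inequality holds.

**The certificate.** Fix $z_0\in Z$. Ask each of the following pairs at its true value and at its true value minus $1/2$:

- all pairs involving a marker;
- both directions between each $x\in X$ and the partner of its group;
- both directions between $z_0$ and each other item of $Z$;
- all pairs of distinct partners of groups in the same block.

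These are $O(n\log n)$ queries. They bound every distance by $6$, except between items $x,y\in X$ in different blocks. For such items, a marker matching $y$ gives $D_{xy}\le7$. A marker matching $x$ but not $y$ gives $D_{xy}>3.5-3$. So the queries form a $6.5$-certificate.

**The cost of learning.** We may let each query reveal the exact distance. Let $S$ be the set of queried pairs. Call a group *found* if $S$ contains a pair of length $2$ incident to it.

Let $x\ne y$ lie in the same block and in groups that are not found, and suppose $(x,y)\notin S$. Arcs of $S$ leaving $x$ or $y$ have length $4$, and arcs entering them have length at least $3$. Hence $U_{xy}\ge7$.

If $L_{xy}>0$, some $(a,b)\in S$ has $D_{ab}>d_S(a,x)+d_S(y,b)$. This forces $b=y$, and then $a$ must be a marker matching $x$. But that marker also matches $y$, so $D_{ay}=3=d_S(a,x)$, a contradiction. Thus $L_{xy}=0$ and the gap is at least $7$. An $\epsilon$-certificate must therefore contain every such pair $(x,y)$.

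Until a group is found, the execution does not depend on its partner. So the partner is among the first $q^3/10$ items of $Z$ queried against the group with probability at most $1/10$. By Markov's inequality, with probability at least $0.6$ this happens for at most $q^2/4$ groups.

On that event there are two cases. If at least $q^2/2$ groups are found, then at least $q^5/40$ queries were made. Otherwise at least $q^3/2$ items lie in groups that are not found. By convexity they form at least $q\cdot\frac{q^2}2\big(\frac{q^2}2-1\big)$ ordered pairs within blocks, and all of these must be queried. In both cases the algorithm makes $\Omega(q^5)=\Omega(n^{5/3})$ queries. ∎
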